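# Noiseless Gaussian Regression with Polyhedral Constraints: An Exact Law via Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the noiseless linear model with $n$ standard Gaussian measurements of a signal $\beta^*$ lying in a polyhedron $K$. When the constrained least squares estimate is not unique, we select the solution that maximizes an independent Gaussian linear functional. We find its exact finite-sample law. For the monotone cone, the orthant, boxes and the probability simplex, it is the law of the sequence model estimate $\Pi_K(\beta^*+\tau g)$, with $g$ standard Gaussian, at the smallest noise level $\tau$ that leaves at most $n$ degrees of freedom. For any other polyhedron the identity holds with a signed sum over noise levels. Sufficiently small independent measurement noise leaves the law almost unchanged.

For a continuously differentiable function with positive derivative, sampled at $p$ points with $n=o(p)$ and $\log p=o(n)$, we deduce a pointwise Chernoff limit at rate $1/n$ and the exact constant of the $\ell_2$ error. We also answer a question of Neykov [2019] by finding the sharp noiseless rates for Lipschitz, monotone and convex signals that satisfy their constraint strictly, under mild smoothness and for $Cn\le p\le e^{cn}$.

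## 1 INTRODUCTION

Estimation under a convex constraint $\beta^*\in K\subset\mathbb R^p$ is best understood in the Gaussian sequence model. There one observes $\beta^*+\tau g$, with $g\sim\mathcal N(0,\mathbf I_p)$, and computes the Euclidean projection

$$\widetilde\beta(\tau):=\Pi_K(\beta^*+\tau g).\tag{1.1}$$

Neykov [2019] studied the regression model $Y=\mathbf X\beta^*+\varepsilon$, where $\mathbf X$ is an $n\times p$ standard Gaussian matrix, and the program

$$\min_{\beta\in K}\|Y-\mathbf X\beta\|_2^2.\tag{1.2}$$

His motivation was to compress the values of a function into $n<p$ numbers and then recover them. The basic case of this problem is $\varepsilon=0$. Recovery is then exact with high probability once $n$ sufficiently exceeds the statistical dimension of the tangent cone at $\beta^*$ [Amelunxen et al., 2014]. Most signals, however, have no small tangent cone. Neykov asked what happens to them, and conjectured that exact recovery fails while his noisy rates remain valid.

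For polyhedral $K$ we answer this question by computing the full distribution of a randomly selected solution. Start with a large $\tau$ in (1.1) and lower it until the fit is about to use more than $n$ degrees of freedom. For monotone regression, the fit at that moment has exactly the law of the selected solution of the noiseless program. Each Gaussian measurement buys exactly one degree of freedom.

### 1.1 Convex Sets of Interest

Following Neykov [2019], we take $\beta_i^*=f(i/p)$ for a function $f:[0,1]\to\mathbb R$ and consider three polyhedra. Each has a smoothness index $s$ and a class of functions that we call *regular*.

| Example | Constraints defining $K$ | Regular $f$ | $s$ |
|---|---|---|---|
| Lipschitz | $\lvert\beta_i-\beta_{i-1}\rvert\le L/p$ | Lipschitz constant less than $L$ | 1 |
| Monotone | $\beta_{i-1}\le\beta_i$ | $f\in C^1[0,1]$, $f'>0$ | 1 |
| Convex | $\beta_i-\beta_{i-1}\le\beta_{i+1}-\beta_i$ | $f\in C^2[0,1]$, $f''>0$ | 2 |

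A regular $f$ gives an interior point of $K$, whose tangent cone is all of $\mathbb R^p$. For such $f$, and $Cn\le p\le e^{cn}$, we show that the noiseless solution set has diameter of order $\sqrt p\,n^{-s}$.

The choice of solution matters at individual coordinates. In the monotone example, solutions differ by order $n^{-2/3}$ at a given interior point. The selected one has error of order $n^{-1}$ there, provided $n=o(p)$ and $\log p=o(n)$.

### 1.2 Innovation and Related Work

On the compressive sensing side, Donoho et al. [2013] related the threshold for exact recovery to the risk of denoising. Amelunxen et al. [2014] and Oymak and Hassibi [2016] explained this for convex programs through the tangent cone. That explanation concerns the limit $\tau\to0$ in (1.1). Our identity extends the connection to the whole path, and so describes what happens below the threshold.

Han [2023] matched the asymptotic risk of (1.2) with that of a sequence model, using Gordon's comparison inequality. His result needs a nondegenerate residual, which excludes the regime studied here. The order of the Euclidean error is accessible by older methods: see Gordon [1988] and Giannopoulos and Milman [1997] for random sections, and Mendelson [2017] for minimax rates over symmetric convex classes. We use arguments of this kind for our rates.

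The closest geometric results are the conic kinematic formula [Amelunxen and Lotz, 2017], which gives the probability that our estimate equals $\beta^*$, and the rotational formula of Jensen and Rataj [2008]. The latter expresses mean intrinsic volumes of sections through a fixed point as integrals over the normal bundle.

On the sequence model side, the cube root limit of isotonic regression goes back to Brunk [1970]. Its degrees of freedom were studied by Meyer and Woodroofe [2000] and, in the Brownian limit, by Groeneboom [2011].

Our main contribution is the exact law in Theorems 2.3 and 2.5. To our knowledge this law, the noise invariance in Theorem 2.8, and the limits in Theorem 3.3 are new.

### 1.3 Notation

We write $[p]=\{1,\dots,p\}$ and $\|\cdot\|$ for the Euclidean norm. For $r>0$ put

$$K_r:=\{\beta\in K:\|\beta-\beta^*\|\le r\},\qquad w_r:=\mathbb E\sup_{\beta\in K_r}g^\top(\beta-\beta^*).$$

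The tangent cone of $K$ at $\beta^*$ is $\mathcal T$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $f$, on $L$ and on a fixed location $t$. They never depend on $n$ or $p$.

### 1.4 Organization

Section 2 states the general results, Section 3 treats the examples, and Section 4 is a discussion. All proofs are in the appendices.

## 2 MODEL BACKGROUND AND GENERAL RESULTS

Throughout, $1\le n<p$, the entries of $\mathbf X$ are independent standard Gaussians, and $\beta^*\in K$. Unless stated otherwise, $K$ is a polyhedron, possibly unbounded, and $\varepsilon=0$. Let

$$\mathcal S:=\{\beta\in K:\mathbf X\beta=Y\}.$$

Whenever $\mathcal S$ is nonempty, it is the set of solutions of (1.2).

**Definition 2.1 (Randomly Selected Solution).** Draw $h\sim\mathcal N(0,\mathbf I_p)$ independently of everything else, and set

$$\widehat\beta:=\operatorname*{argmax}_{\beta\in\mathcal S}h^\top\beta .$$

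If this linear program is infeasible or unbounded, write $\widehat\beta=\dagger$.

A maximizer, if one exists, is almost surely unique, because $h$ is almost surely not orthogonal to any face of $\mathcal S$ of positive dimension. The estimate needs no tuning.

**Definition 2.2 (Degrees of Freedom and Crossings).** Let $k(\tau)$ be the dimension of the face of $K$ whose relative interior contains $\widetilde\beta(\tau)$. The same $g$ is used for all $\tau>0$. Almost surely $k$ has finitely many jumps, each of size one (Appendix A.1). A *crossing* is a value of $\tau$ at which $k$ jumps between $n$ and $n+1$. Its sign $\operatorname{sgn}(\tau)$ is $+1$ if $k=n+1$ just below $\tau$, and $-1$ otherwise.

**Theorem 2.3 (Crossing Formula).** Let $K$ be any polyhedron and $\beta^*\in K$. On an extension of the probability space there is a random variable $T\in[0,\infty]$ such that $T=0$ exactly when $\widehat\beta=\beta^*$, $T=\infty$ exactly when $\widehat\beta=\dagger$, and the following hold. For every bounded Borel function $\varphi$,

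$$\mathbb E\big[\varphi(T,\widehat\beta);\,0<T<\infty\big]=\mathbb E\sum_{\text{crossings }\tau}\operatorname{sgn}(\tau)\,\varphi\big(\tau,\widetilde\beta(\tau)\big).\tag{2.1}$$

For every $\tau>0$,

$$\mathbb P(T>\tau)=\mathbb P\big(k(\tau)>n\big).\tag{2.2}$$

Thus the noiseless problem has an effective noise level $T$, whose distribution is read off the degrees of freedom of the denoiser. A simple geometric condition reduces the sum in (2.1) to at most one term.

**Definition 2.4 (Acute Pair).** The pair $(K,\beta^*)$ is *acute* if, for every face $F$ of $K$, the orthogonal projection of $\beta^*$ onto the affine hull of $F$ belongs to $F$.

For the monotone cone, this projection averages $\beta^*$ over consecutive blocks, which preserves monotonicity. For the orthant or a box, it moves some coordinates to their bounds. For the probability simplex, it sets some coordinates to zero and spreads their mass evenly over the others. In all four cases every $\beta^*\in K$ gives an acute pair.

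**Theorem 2.5 (Stopping Law).** Suppose $(K,\beta^*)$ is acute, and let

$$T_n:=\inf\{\tau>0:k(\tau)\le n\}.$$

With the conventions $\widetilde\beta(0)=\beta^*$ and $\widetilde\beta(\infty)=\dagger$,

$$\widehat\beta\ \overset{d}{=}\ \widetilde\beta(T_n).$$

This is an identity between laws on $\mathbb R^p\cup\{\dagger\}$. It applies to a single coordinate, or to the set of active constraints, as well as to the $\ell_2$ error.

For a general polyhedron, the crossing formula gives a comparison with a deterministic noise level. Write $d(\tau):=\mathbb E k(\tau)$.

**Corollary 2.6 (Deterministic Noise Level).** Let $0<\tau_1<\tau_2$ and $d_j=d(\tau_j)$, and suppose $d_2<n<d_1$. Let $\varphi:\mathbb R^p\to[0,1]$ be $\Lambda$-Lipschitz, and set $\varphi(\dagger)=0$. Then

$$\big|\mathbb E\varphi(\widehat\beta)-\mathbb E\varphi(\widetilde\beta(\tau_1))\big|\le\frac{12d_1}{(d_1-n)^2}+\frac{12d_2}{(n-d_2)^2}+\Lambda(\tau_2-\tau_1)\sqrt{d_1}.$$

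To compare $\widehat\beta$ with the other solutions, we also need the size of $\mathcal S$.

**Proposition 2.7 (Size of the Solution Set).** Let $K$ be any closed convex set containing $\beta^*$, and let $r>0$.

(a) If $w_r\le r\sqrt n/4$, then $\mathcal S\subset K_r$ with probability at least $1-e^{-n/10}$.

(b) If $w_r\ge5r\sqrt n$, then in any fixed seminorm $\operatorname{diam}\mathcal S\ge\frac14\operatorname{diam}K_r$ with probability at least $1-3e^{-n/2}$.

Part (a) is Gordon's escape theorem. Part (b) is a converse that holds in every seminorm.

### 2.1 What if there is Noise?

Small noise does not degrade the selected solution. Up to an exponentially unlikely event, it leaves the law unchanged.

**Theorem 2.8 (Noise Invariance).** Let $K$ be a polyhedron, $\beta^*\in K$, and let $\varepsilon$ be any random vector independent of $(\mathbf X,h)$. Let $\widehat\beta_\varepsilon$ be the estimate of Definition 2.1 computed from $Y=\mathbf X\beta^*+\varepsilon$. For every $r>0$,

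$$d_{\rm TV}(\widehat\beta_\varepsilon,\widehat\beta_0)\le\mathbb P\big(\|\varepsilon\|\ge w_r-2r\sqrt{n+1}\big)+e^{-n/2}.$$

## 3 EXAMPLES

### 3.1 Rates for Lipschitz, Monotone and Convex Regression

We first bound the local width. The logarithm below enters additively, which is what gives sharp rates when $p$ is very large.

**Lemma 3.1.** In each example, for regular $f$ and every integer $1\le m\le p$,

$$w_r\lesssim\sqrt{m+\log p}\,\big(r+\sqrt p\,m^{-s}\big).$$

**Corollary 3.2 (Noiseless Rates).** In any of the three examples, let $f$ be regular, fix $t\in(0,1)$, and put $i=\lceil tp\rceil$. Suppose $n\ge C$ and $Cn\le p\le e^{cn}$. With probability at least $1-7e^{-n/10}$,

$$\sup_{\beta\in\mathcal S}\|\beta-\beta^*\|\asymp\sqrt p\,n^{-s},\qquad\sup_{\beta,\beta'\in\mathcal S}|\beta_i-\beta'_i|\asymp n^{-2s^2/(2s+1)}.$$

Moreover, every estimator has mean squared $\ell_2$ error $\gtrsim p\,n^{-2s}$ at some signal $\beta\in K$ with $\|\beta-\beta^*\|_\infty\lesssim n^{-s}$.

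This settles the conjecture for regular signals in the stated range. Exact recovery is impossible. At unit noise level, and ignoring logarithms, the rates of Neykov [2019] are $p^{1/6}n^{-1/3}$ for $s=1$ and $p^{1/10}n^{-2/5}$ for $s=2$. Where these tend to zero they remain valid upper bounds, but the true noiseless rates are their third and fifth powers, respectively.

### 3.2 Limit Laws for Monotone Regression

For the monotone cone, $k(\tau)$ is the number of constant pieces of the isotonic fit. Theorem 2.5 therefore identifies $\widehat\beta$ with isotonic regression stopped at $n$ pieces.

Let $W$ be a two-sided Brownian motion, and let $\mathcal Z=\operatorname{argmin}_x\{W(x)+x^2\}$ be Chernoff's random variable. Put

$$\kappa:=8\,\mathbb E\mathcal Z^2,\qquad J:=\int_0^1f'(x)^{2/3}\,dx.$$

Numerically, $\kappa\approx2.108$ [Groeneboom, 2011].

**Theorem 3.3 (Chernoff Limit at Rate $1/n$).** Let $K$ be the monotone cone and let $f\in C^1[0,1]$ with $f'>0$. Suppose $n\to\infty$, $p/n\to\infty$ and $\log p=o(n)$. Then $\mathbb P(\widehat\beta=\dagger)\to0$, and:

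(a) For every $t\in(0,1)$,
$$n\big(\widehat\beta_{\lceil tp\rceil}-f(t)\big)\xrightarrow{d}\kappa J\,f'(t)^{1/3}\,\mathcal Z.$$

(b) In probability,
$$\frac n{\sqrt p}\,\|\widehat\beta-\beta^*\|\to\Big(\frac{\kappa J}2\Big)^{3/2}.$$

(c) For every $\delta\in(0,1/2)$,
$$\max_{\delta p\le i\le(1-\delta)p}|\widehat\beta_i-\beta^*_i|=O_{\mathbb P}\big((\log n)^{1/3}/n\big).$$

The same conclusions hold with noise independent of $(\mathbf X,h)$, provided $\mathbb P(\|\varepsilon\|\le c\sqrt{p/n})\to1$ for a sufficiently small $c=c(f)>0$.

For i.i.d. centered noise of fixed variance $\sigma^2$, the last condition holds once $p\ge C\sigma^2n^2$. The theorem thus also describes the noisy problem beyond the range $p\lesssim n^2$ studied by Neykov [2019].

The constant in (b) has a simple reading. Classically, the best approximation of $f$ by a step function with $n$ freely placed pieces has $L_2$ error asymptotic to $J^{3/2}/(\sqrt{12}\,n)$. Gaussian measurements, drawn without knowledge of $f$, attain this up to the factor $\sqrt{12}(\kappa/2)^{3/2}\approx3.75$, which is the same for all regular $f$.

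## 4 DISCUSSION

For polyhedral constraints, the law of the randomly selected noiseless solution is determined exactly by the denoising path. For acute pairs the relation is a stopping rule, which carries local limit theory from the sequence model over to compressed measurements.

The crossing formula covers the Lipschitz and convex constraints, but we have not proved pointwise limit laws for them. That would require control of the negative crossings. Non-polyhedral sets, and other selection rules such as the solution of minimum norm, are also left open.

## References

D. Amelunxen and M. Lotz. Intrinsic volumes of polyhedral cones: a combinatorial perspective. *Discrete & Computational Geometry*, 58, 2017.

D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics*, 49, 2021.

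H. D. Brunk. Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference*. Cambridge University Press, 1970.

D. L. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Transactions on Information Theory*, 59, 2013.

A. Giannopoulos and V. Milman. On the diameter of proportional sections of a symmetric convex body. *International Mathematics Research Notices*, 1997.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer, 1988.

P. Groeneboom. Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electronic Journal of Probability*, 16, 2011.

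Q. Han. Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions. *The Annals of Statistics*, 51, 2023.

E. B. V. Jensen and J. Rataj. A rotational integral formula for intrinsic volumes. *Advances in Applied Mathematics*, 41, 2008.

S. Mendelson. "Local" vs. "global" parameters: breaking the Gaussian complexity barrier. *The Annals of Statistics*, 45, 2017.

M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *The Annals of Statistics*, 28, 2000.

M. Neykov. Gaussian regression with convex constraints. In *AISTATS*, PMLR 89, 2019.

S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16, 2016.

R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

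## A PROOFS OF THE GENERAL RESULTS

### A.1 The Denoising Path

For a face $F$ of $K$, let $V_F$ be the linear space parallel to its affine hull, $P_F$ the orthogonal projection onto $V_F$, and $N_F\subset V_F^\perp$ the normal cone. Define $a_F\in V_F^\perp$ by requiring that $\beta^*+a_F$ lie in the affine hull of $F$. Since $\beta^*\in K$,

$$v^\top a_F\ge0\quad\text{for all }v\in N_F.\tag{A.1}$$

The *cells* $F+N_F$ are $p$-dimensional polyhedra with disjoint interiors, and they cover $\mathbb R^p$. While $\beta^*+\tau g$ is in the cell of $F$,

$$\widetilde\beta(\tau)-\beta^*=a_F+\tau P_Fg.\tag{A.2}$$

Every facet of a cell has the form $F+N_{F'}$, where $F$ is a facet of a face $F'$, and it separates the cells of $F$ and $F'$. Almost surely, the open ray $\{\beta^*+\tau g:\tau>0\}$ misses all faces of cells of dimension at most $p-2$, and meets facets only transversally. Hence $k$ has finitely many jumps, all of size one.

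Put $\xi(\tau)=(\widetilde\beta(\tau)-\beta^*)/\tau$ and $\rho(\tau)=\mathbb E\|\xi(\tau)\|^2$. The path is continuous and the two terms in (A.2) are orthogonal. Therefore

$$\|\widetilde\beta(\tau)-\beta^*\|\text{ is nondecreasing},\quad\|\xi(\tau)\|\text{ is nonincreasing},\quad\|\widetilde\beta'(\tau)\|\le\|\xi(\tau)\|.\tag{A.3}$$

The next lemma collects standard facts. For integral identities of this type see Pathak and Zhivotovskiy [2026].

**Lemma A.1.** We have $\rho(\tau)\le d(\tau)$, $\operatorname{Var}k(\tau)\le12\,d(\tau)$, and

$$2d(\tau)=\rho(\tau)+\int_0^1\rho(\lambda\tau)\,d\lambda .$$

*Proof.* As a function of $g$, the vector $\xi$ is the projection onto $(K-\beta^*)/\tau$, a convex set containing $0$. It is 1-Lipschitz, has Jacobian $P_F$ almost everywhere, and satisfies $g^\top\xi\ge\|\xi\|^2$. Stein's identity gives $d=\mathbb Eg^\top\xi\ge\rho$.

The second-order Stein identity [Bellec and Zhang, 2021] states that

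$$\mathbb E(g^\top\xi-\operatorname{div}\xi)^2=\mathbb E\|\xi\|^2+\mathbb E\operatorname{tr}\big[(\nabla\xi)^2\big].$$

Here this reads $\mathbb E(g^\top\xi-k)^2=\rho+d$. The gradient of $g^\top\xi$ is $\xi+P_F\xi$, so the Poincaré inequality gives $\operatorname{Var}(g^\top\xi)\le4\rho$. Thus $\operatorname{Var}k\le(\sqrt2+2)^2d\le12d$.

Finally,

$$\tau\big(2g^\top\xi-\|\xi\|^2\big)=\max_{x\in K-\beta^*}\big(2g^\top x-\|x\|^2/\tau\big).$$

This has derivative $\|\xi\|^2$ in $\tau$, and it tends to $0$ as $\tau\to0$ because $\|\xi\|\le\|g\|$. Integrate and take expectations. ∎

### A.2 Proof of Theorem 2.3

Let $\mathcal F$ be the set of $n$-dimensional faces with $a_F\ne0$. For $F\in\mathcal F$ define

$$I_F:=\{\tau>0:\tau(\mathbf I-P_F)g-a_F\in N_F\},\qquad q_F(\tau):=\mathbb P(\tau\in I_F).$$

We show that both sides of (2.1) equal

$$\sum_{F\in\mathcal F}\int_0^\infty\mathbb E\Big[\varphi(\tau,\beta^*+a_F+\tau P_Fg)\,\mathbb 1\{\beta^*+a_F+\tau P_Fg\in F\}\Big]\,dq_F(\tau).\tag{A.4}$$

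*Step 1: the sequence model.* The set $I_F$ is an interval. It is bounded away from $0$, since $-a_F\notin N_F$ by (A.1).

By Appendix A.1, the crossings that involve $F$ are almost surely those finite endpoints $\tau$ of $I_F$ for which $\beta^*+a_F+\tau P_Fg\in F$. A lower endpoint has sign $+1$ and an upper endpoint has sign $-1$. A face with $a_F=0$ produces no crossing, since its interval is empty or all of $(0,\infty)$.

The expected signed number of endpoints of $I_F$ in $(0,\tau]$ is $q_F(\tau)$. Also, $I_F$ is independent of $P_Fg$. The right side of (2.1) therefore equals (A.4).

*Step 2: the face that contains $\widehat\beta$.* Suppose $\widehat\beta\notin\{\beta^*,\dagger\}$, and let $F$ contain $\widehat\beta$ in its relative interior. As $\widehat\beta$ is a vertex of $\mathcal S$, we have $V_F\cap\ker\mathbf X=\{0\}$, so $\dim F\le n$.

The nonzero vector $\widehat\beta-\beta^*$ lies in $(a_F+V_F)\cap\ker\mathbf X$. Hence $a_F\ne0$, and $\mathbf X$ is not injective on $\mathbb Ra_F+V_F$. Almost surely this forces $\dim F\ge n$. Thus $F\in\mathcal F$.

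For each $F\in\mathcal F$ there is almost surely a unique $y_F\in V_F$ with $\mathbf X(a_F+y_F)=0$, and $y_F$ has a density. By linear programming duality, up to null sets, $\widehat\beta$ lies in the relative interior of $F$ exactly when

$$\beta^*+a_F+y_F\in F\qquad\text{and}\qquad h\in N_F+\operatorname{range}(\mathbf X^\top).\tag{A.5}$$

In that case $\widehat\beta=\beta^*+a_F+y_F$.

*Step 3: the joint law of the two conditions.* Fix $F\in\mathcal F$ and drop the subscript. Let $\mathbf G$ be the $(n+1)\times p$ Gaussian matrix obtained by appending the row $h^\top$ to $\mathbf X$. Let $e$ be the last coordinate vector of $\mathbb R^{n+1}$.

The hyperplane $H=\mathbf GV$ is uniformly distributed. Let $u$ be its unit normal with $u_{n+1}>0$, and put

$$v:=\mathbf G^\top u\in V^\perp,\qquad\omega:=v^\top a.$$

The second condition in (A.5) says that $\mathbf G^\top z\in N$ for some $z$ with $z_{n+1}=1$. Since $N\subset V^\perp$, such a $z$ is orthogonal to $H$, so $z=u/u_{n+1}$. The condition is therefore $v\in N$.

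The restrictions of $\mathbf G$ to $V$ and to $V^\perp$ are independent. Given the first, $v$ is standard Gaussian on $V^\perp$, and $P_H\mathbf Ga$ is an independent $\mathcal N(0,\|a\|^2\mathbf I_H)$ vector. Here $P_H$ is the projection onto $H$.

The vector $\mathbf G(a+y)$ is a multiple of $e$. Taking the inner product with $u$ shows that the multiple is $\omega/u_{n+1}$. Projecting onto $H$ gives

$$\mathbf Gy=b,\qquad\text{where }b:=\omega\,\frac{P_He}{u_{n+1}}-P_H\mathbf Ga.$$

Given $H$, represent $\mathbf G:V\to H$ by an $n\times n$ matrix $\mathbf M$ in orthonormal bases. Its conditional law does not depend on $H$ and is orthogonally invariant on both sides. The matrix $\mathbf M^\top\mathbf M$ is Wishart with $n+1$ degrees of freedom. So is $\mathbf M\mathbf M^\top$, which is orthogonally invariant and has the same spectrum.

For an $n\times n$ standard Wishart matrix $\mathbf W$ with $n+1$ degrees of freedom and a fixed $b\neq0$, the ratio $\|b\|^2/(b^\top\mathbf W^{-1}b)$ is $\chi^2_2$. Hence, given $(v,b)$, the vector $y=\mathbf M^{-1}b$ is spherically symmetric, with norm distributed as $\|b\|/\chi_2$.

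Because $u$ is uniform on a hemisphere, $\|P_He\|/u_{n+1}$ is distributed as $\|Z\|/|Z_0|$, for independent $Z\sim\mathcal N(0,\mathbf I_n)$ and $Z_0\sim\mathcal N(0,1)$. Let $Z'$ be an independent copy of $Z$. Given $v$,

$$\|b\|\overset d=\Big\|\frac{\omega Z}{|Z_0|}+\|a\|Z'\Big\|\overset d=\sqrt{\omega^2/Z_0^2+\|a\|^2}\;\|Z\|.$$

We conclude that

$$(v,y)\overset d=(v,\,T_F\,Pg),\qquad T_F:=\frac{\sqrt{\omega^2/Z_0^2+\|a\|^2}}{\chi_2},\tag{A.6}$$

where $v$, $Z_0$, $\chi_2$ and $Pg$ are independent.

*Step 4: the law of $T_F$.* We use $\mathbb P(\chi_2^2\ge x)=e^{-x/2}$ and $\mathbb E\exp(-x^2/(2Z_0^2))=e^{-|x|}$. They give

$$\mathbb P(T_F\le\tau\mid v)=\exp\Big(-\frac{|\omega|}\tau-\frac{\|a\|^2}{2\tau^2}\Big).$$

If $v\in N$, then $\omega\ge0$ by (A.1). The right side then equals $\phi(v+a/\tau)/\phi(v)$, where $\phi$ is the standard Gaussian density on $V^\perp$. Consequently,

$$\mathbb P(T_F\le\tau,\ v\in N)=\int_N\phi(v+a/\tau)\,dv=q_F(\tau).$$

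Together with (A.5) and (A.6), this shows that (A.4) defines a positive measure whose second marginal is the law of $\widehat\beta$ restricted to $\{\widehat\beta\notin\{\beta^*,\dagger\}\}$. On that event, draw $T$ from the conditional law of the first coordinate given $\widehat\beta$. Set $T=0$ or $T=\infty$ in the other two cases. This proves (2.1).

*Step 5: the atoms.* For a polyhedral cone $\mathcal C$, let $\mathsf v_j(\mathcal C)$ be the probability that $\Pi_{\mathcal C}(g)$ lies in the relative interior of a $j$-dimensional face. The conic kinematic formula [Amelunxen and Lotz, 2017, Section 5] states that

$$\mathbb E\,\mathsf v_0(\mathcal C\cap E)=\sum_{j\le n}\mathsf v_j(\mathcal C)$$

for a uniformly random subspace $E$ of codimension $n$.

Almost surely, $\widehat\beta=\beta^*$ exactly when $h$ is in the polar of $\mathcal T\cap\ker\mathbf X$. Also $\widetilde\beta(\tau)=\beta^*+\tau\Pi_{\mathcal T}(g)$ for small $\tau$. Hence $\mathbb P(T=0)=\mathbb P(k(0+)\le n)$.

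For fixed $\tau$, the signs of the crossings in $(0,\tau]$ almost surely add up to $\mathbb 1\{k(0+)>n\}-\mathbb 1\{k(\tau)>n\}$. So (2.1) gives

$$\mathbb P(0<T\le\tau)=\mathbb P(k(0+)>n)-\mathbb P(k(\tau)>n).$$

Adding $\mathbb P(T=0)$ proves (2.2). ∎

### A.3 Proofs of Theorem 2.5 and Corollary 2.6

*Proof of Theorem 2.5.* Suppose $\tau$ is a negative crossing. For $\tau'$ slightly larger than $\tau$, the point $\widetilde\beta(\tau')$ lies in the relative interior of an $(n+1)$-dimensional face $F'$, while $\widetilde\beta(\tau)$ lies on its relative boundary.

By (A.2), $\widetilde\beta(\tau)$ is a strict convex combination of $\widetilde\beta(\tau')$ and $\beta^*+a_{F'}$. The latter point is in $F'$ by acuteness. So $\widetilde\beta(\tau)$ is in the relative interior of $F'$, a contradiction.

Thus $\mathbb 1\{k(\tau)>n\}$ is nonincreasing. There is a single crossing, at $T_n$, if $0<T_n<\infty$, and there is none otherwise. Now (2.1) and (2.2) give $(T,\widehat\beta)\overset d=(T_n,\widetilde\beta(T_n))$. ∎

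*Proof of Corollary 2.6.* Put $U(\tau)=\varphi(\widetilde\beta(\tau))\mathbb 1\{k(\tau)>n\}$. Separating the jumps of $U$ from its continuous variation gives

$$\sum_{\text{crossings in }(\tau_1,\tau_2]}\operatorname{sgn}(\tau)\varphi(\widetilde\beta(\tau))=U(\tau_1)-U(\tau_2)+\int_{\tau_1}^{\tau_2}\mathbb 1\{k(\tau)>n\}\,\frac{d}{d\tau}\varphi(\widetilde\beta(\tau))\,d\tau .$$

By (A.3) and Lemma A.1, the integral has mean absolute value at most $\Lambda(\tau_2-\tau_1)\sqrt{d_1}$.

Let $\pi=\mathbb P(k(\tau_1)\le n)+\mathbb P(k(\tau_2)>n)$. By Theorem 2.3, $\mathbb E\varphi(\widehat\beta)$ exceeds the mean of the left side by a number in $[0,\pi]$. Likewise, $\mathbb E\varphi(\widetilde\beta(\tau_1))$ exceeds $\mathbb E[U(\tau_1)-U(\tau_2)]$ by a number in $[0,\pi]$. These two numbers differ by at most $\pi$. Chebyshev's inequality and Lemma A.1 bound $\pi$ as required. ∎

### A.4 Proofs of Proposition 2.7 and Theorem 2.8

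Translate so that $\beta^*=0$. Let $\mathbf G$ be an $m\times p$ standard Gaussian matrix, let $A$ be compact, and put $w(A)=\mathbb E\max_{x\in A}g^\top x$. Gordon's inequalities [1985, 1988] state that

$$\mathbb E\min_{x\in A}\|\mathbf Gx\|\ge\frac{rm}{\sqrt{m+1}}-w(A)\quad\text{if }\|x\|=r\text{ on }A,$$

$$\mathbb E\min_{\|\theta\|=1}\max_{x\in A}\theta^\top\mathbf Gx\ge w(A)-r\sqrt m\quad\text{if }\|x\|\le r\text{ on }A.$$

Both minima are $r$-Lipschitz in $\mathbf G$. For convex $A$, the second inequality and Gaussian concentration show that, with probability at least $1-e^{-m/2}$,

$$\mathbf GA\supset\{z:\|z\|\le w(A)-2r\sqrt m\}.\tag{A.7}$$

*Proof of Proposition 2.7.* (a) If $\mathcal S\not\subset K_r$, then by convexity $\ker\mathbf X$ meets $A=\{x\in K:\|x\|=r\}$. The mean of $\min_A\|\mathbf Xx\|$ is at least $(2^{-1/2}-\frac14)r\sqrt n$. By concentration, this minimum vanishes with probability at most $e^{-n/10}$.

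(b) Let $D$ be the diameter of $K_r$ in the seminorm. Choose a linear functional $\ell$ dominated by the seminorm, and points $x^\pm\in K_r$, with $\ell(x^+-x^-)=D$. Cut $K_r$ into two compact convex pieces, on each of which $\ell$ varies by at most $D/2$.

The Gaussian suprema over the two pieces have variance at most $r^2$. So one piece $A$ has $w(A)\ge w_r-r\ge4r\sqrt n$. With probability at least $1-3e^{-n/2}$, both (A.7) and $\|\mathbf Xx^\pm\|\le2r\sqrt n$ hold.

On this event there are $y^\pm\in A$ with $\mathbf Xy^\pm=-\mathbf Xx^\pm$. The two points $(x^\pm+y^\pm)/2$ belong to $\mathcal S$, and their values under $\ell$ differ by at least $D/4$. ∎

*Proof of Theorem 2.8.* The argument is a version of Newton's shell theorem. Condition on $\varepsilon$, and assume $R:=\|\varepsilon\|<w_r-2r\sqrt{n+1}$. Let $\mathbf G$ be $\mathbf X$ with the row $h^\top$ appended, and put $Q=\mathbf GK$. By (A.7), with probability at least $1-e^{-n/2}$, the interior of the polyhedron $Q$ contains the centered closed ball of radius $R$.

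On that event, $\widehat\beta_\varepsilon$ is the almost surely unique preimage in $K$ of the point where the ray $\{(\varepsilon,x):x\ge0\}$ leaves $Q$. It equals $\dagger$ if the ray never leaves.

The law of $\mathbf G$ is invariant under orthogonal maps of $\mathbb R^{n+1}$. We may therefore replace the ray by $z(x)=R\theta_1+x\theta_2$, where $(\theta_1,\theta_2)$ is a uniformly random orthonormal pair independent of $\mathbf G$. It suffices to show that, for fixed $Q$, the law of the exit point is the same as for $R=0$.

Fix a unit vector $u$. For $\omega>R$, let $\mu_{R,\omega}$ be the sub-probability law of the point where the ray meets the hyperplane $\{u^\top z=\omega\}$. Let $\psi$ be continuous with compact support in $\{u^\top z>R\}$. The ray starts outside this half-space, so it can enter only if $u^\top\theta_2>0$. Changing variables to $\omega=u^\top z(x)$ gives

$$\int_R^\infty\!\!\int\psi\,d\mu_{R,\omega}\,d\omega=\mathbb E\int_0^\infty\psi(z(x))\,u^\top\theta_2\,dx.$$

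Write $z(x)=\lambda\Theta$, where $\lambda=\sqrt{R^2+x^2}$ and $\Theta$ is uniform on the unit sphere. By symmetry, $\mathbb E[\theta_2\mid\Theta]=(x/\lambda)\Theta$. Also $d\lambda=(x/\lambda)\,dx$. As $\psi$ vanishes on the ball of radius $R$, the right side equals

$$\int_0^\infty\mathbb E\big[\psi(\lambda\Theta)\,u^\top\Theta\big]\,d\lambda.$$

This is also its value for a ray that starts at the origin. The measures are weakly continuous in $\omega$, so $\mu_{R,\omega}=\mu_{0,\omega}$ for every $\omega>R$.

Every facet of $Q$ lies in such a hyperplane, and $\mu_{0,\omega}$ has a density on it. The exit laws therefore agree on each facet and give no mass to faces of lower dimension. The probabilities of never leaving then agree as well. ∎

## B PROOFS FOR THE EXAMPLES

### B.1 Proof of Lemma 3.1

For an interval $B\subset[p]$ with $|B|\ge2$, let $B^+$ consist of $B$ and the $|B|$ indices on each side of it. For a singleton let $B^+=B$. We claim that if $B^+\subset[p]$, $\beta\in K$ and $x=\beta-\beta^*$, then

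$$\max_B|x|+\operatorname{TV}_B(x)\lesssim\frac{\|x_{B^+}\|}{\sqrt{|B|}}+\Big(\frac{|B|}p\Big)^s.\tag{B.1}$$

Here $\operatorname{TV}_B$ is the sum of the absolute increments within $B$. The claim is trivial for singletons. In the Lipschitz case it follows from $\operatorname{TV}_B(x)\le2L|B|/p$.

In the other two cases, subtract from $\beta$ the Taylor polynomial of $f$ of degree $s-1$ at a point of $B$, and call the result $y$. Then $y$ is monotone or convex. On $B^+$, both the maximum and the variation of $x-y$ are $\lesssim(|B|/p)^s$. Since $\operatorname{TV}_B(y)\le4\max_B|y|$, it suffices to prove

$$\max_B|y|\le5R,\qquad R:=\|y_{B^+}\|/\sqrt{|B|}.$$

Let $i\in B$. If $y_i>0$, then $y\ge y_i$ on an entire side of $B^+\setminus B$, so $y_i\le R$. For monotone $y$, the same argument bounds $-y_i$.

For convex $y$, suppose $y_i=-M$ with $M>2R$. Comparing $y$ with its chord from $i$ to the farther end of $B$ gives $y\le-M/2$ on the first third of the way. That stretch contains at least $|B|/6$ indices, so $M^2/24\le R^2$. This proves (B.1).

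Now partition the left half of $[p]$ from left to right. The block that starts at $j+1$ has length $\max\{1,\lfloor\min(j/2,p/m)\rfloor\}$, and the last block is truncated at the midpoint. Treat the right half symmetrically. There are $O(m+\log p)$ blocks. The sets $B^+$ lie in $[p]$, and each index belongs to a bounded number of them.

Let $M_B$ be the largest absolute partial sum of $g$ within $B$. Doob's inequality gives $\mathbb EM_B^2\le4|B|$. Summation by parts, (B.1) and the Cauchy–Schwarz inequality yield

$$g^\top x\le\sum_BM_B\Big(\max_B|x|+\operatorname{TV}_B(x)\Big)\lesssim\Big(\sum_B\frac{M_B^2}{|B|}\Big)^{1/2}\big(\|x\|+\sqrt p\,m^{-s}\big).$$

Take the supremum over $\|x\|\le r$, and then the expectation. ∎

### B.2 Proof of Corollary 3.2

Put $\delta=n^{-2s/(2s+1)}$, so that $\delta^{s+1/2}=n^{-s}$.

*Upper bounds.* Apply Lemma 3.1 with $m$ a sufficiently small multiple of $n$ and $r=\sqrt p\,m^{-s}$. Since $\log p\le cn$, we get $w_r\le r\sqrt n/4$. Proposition 2.7(a) gives $\mathcal S\subset K_r$. Applying (B.1) to a block of length $\asymp\delta p$ around $i$ gives $|\beta_i-\beta_i^*|\lesssim\delta^s$ on $K_r$.

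*Lower bounds.* Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals $1$ on $[1/4,3/4]$. Since $f$ is regular, the functions

$$f(x)+c\,m^{-s}\sum_{j=0}^{m-1}\theta_j\psi(mx-j),\qquad|\theta_j|\le1,$$

satisfy the shape constraint when $c$ is small. For $p\ge4m$, the sampled bumps are orthogonal and have norm $\asymp\sqrt{p/m}$. So $K$ contains an $m$-dimensional cube centered at $\beta^*$, with half-side $\alpha\asymp\sqrt{p/m}\,m^{-s}$.

Take $m=40n$ and $r=\alpha\sqrt m\asymp\sqrt p\,n^{-s}$. Then $w_r\ge\alpha m\sqrt{2/\pi}\ge5r\sqrt n$, and $K_r$ has Euclidean diameter $2r$. For small $c$, the set $K_r$ also contains $\beta^*$ plus a single bump of width $\delta$ and height $c\delta^s$, centered at $i/p$. Apply Proposition 2.7(b) to the Euclidean norm and to the seminorm $x\mapsto|x_i|$.

*Arbitrary estimators.* Take $m=2n$ and put the uniform prior on the cube. Write its points as $\beta^*+2\alpha U$, with $U$ uniform on $[-\frac12,\frac12]^{2n}$ in orthonormal coordinates. Given $\mathbf X$, the data are a function of $PU$, for an orthogonal projection $P$ of rank $n$.

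Let $\Delta$ be the least mean squared error for estimating $U$ from $PU$. Gaussian laws maximize the differential entropy $\mathsf H$ for a given second moment. Hence

$$0=\mathsf H(U)=\mathsf H(PU)+\mathsf H\big((\mathbf I-P)U\mid PU\big)\le\frac n2\log\frac{2\pi e}{12}+\frac n2\log\frac{2\pi e\Delta}n.$$

Thus $\Delta\gtrsim n$, and the Bayes risk is $\gtrsim\alpha^2n\asymp p\,n^{-2s}$. ∎

### B.3 Proof of Theorem 3.3

By Theorem 2.5 it suffices to study $\widetilde\beta(T_n)$. To a noise level $\tau$ we attach the bandwidth $\eta=(\tau^2/p)^{1/3}$.

*Step 1: a coordinatewise bound.* The min–max formula for isotonic regression gives, for $1\le m\le p-i+1$ and all $\tau>0$,

$$\widetilde\beta_i(\tau)-\beta_i^*\le\|f'\|_\infty\frac{m-1}p+\tau\max_{j\le i}\frac{|g_j+\dots+g_{i+m-1}|}{i+m-j}.\tag{B.2}$$

A symmetric bound holds from below. Sample means form a reverse martingale, so the maximum in (B.2) exceeds $x/\sqrt m$ with probability at most $2e^{-x^2/2}$. Take $m=\lceil p\eta\rceil$, or the largest admissible $m$ if that is smaller. This yields

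$$\big(\mathbb E|\widetilde\beta_i(\tau)-\beta^*_i|^4\big)^{1/4}\lesssim\eta+\frac\tau{\sqrt i}+\frac\tau{\sqrt{p+1-i}}.\tag{B.3}$$

In particular, $\rho(\tau)\lesssim\eta^{-1}+\log p$ for every $\tau>0$.

*Step 2: the local limit at a random noise level.* Let $\tau$ be a deterministic sequence with $\eta\to0$ and $p\eta\to\infty$. Let $\tau'=\tau'(g)$ satisfy $\tau'/\tau\to1$ in probability. With $i=\lceil tp\rceil$, we claim that

$$\big(\widetilde\beta_i(\tau')-\beta_i^*\big)/\eta\xrightarrow d(4f'(t))^{1/3}\mathcal Z.\tag{B.4}$$

We use the classical switching argument. For $z\in\mathbb R$, the inequality $\widetilde\beta_i(\tau')\le\beta_i^*+\eta z$ holds exactly when the largest minimizer of

$$\Gamma(j)=\sum_{l\le j}\big(\beta^*_l+\tau'g_l-\beta_i^*-\eta z\big),\qquad0\le j\le p,$$

is at least $i$.

Put $x=(j-i)/(p\eta)$. Realize all the vectors $g$ from one Brownian motion, through $\sum_{l\le j}g_l-\sum_{l\le i}g_l=\sqrt{p\eta}\,W(x)$. Then

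$$\frac{\Gamma(j)-\Gamma(i)}{p\eta^2}=\frac{\tau'}\tau W(x)+Q_n(x)-zx.$$

The deterministic term $Q_n(x)$ tends to $f'(t)x^2/2$ uniformly on bounded sets. Since $\min f'>0$, it is at least $cx^2$ for $|x|\ge1$ and large $n$. The mesh of the grid tends to zero, and $W(x)=o(|x|)$ almost surely as $|x|\to\infty$.

Along any subsequence on which $\tau'/\tau\to1$ almost surely, the minimizers therefore converge almost surely to the unique minimizer of $W(x)+f'(t)x^2/2-zx$. So they converge in probability along the whole sequence. By stationarity of increments and Brownian scaling, the limit has the law of

$$z/f'(t)+(2/f'(t))^{2/3}\mathcal Z.$$

Since $\mathcal Z$ is symmetric and has no atoms, (B.4) follows.

*Step 3: risk and degrees of freedom.* Assume also that $\eta\log p\to0$. We have

$$\eta\rho(\tau)=\frac1p\sum_{i=1}^p\frac{\mathbb E(\widetilde\beta_i(\tau)-\beta_i^*)^2}{\eta^2}.$$

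By (B.3), the indices within $\delta p$ of either end contribute $O(\delta+\eta\log p)$. For the remaining indices, (B.3) gives uniformly bounded fourth moments after division by $\eta$. So (B.4) and bounded convergence, followed by $\delta\to0$, give

$$\eta\rho(\tau)\to\rho_0:=4^{2/3}J\,\mathbb E\mathcal Z^2.$$

Applied to $\lambda\tau$, this gives $\eta\rho(\lambda\tau)\to\lambda^{-2/3}\rho_0$ for each fixed $\lambda>0$. By Step 1, these functions of $\lambda$ are dominated by $C(\lambda^{-2/3}+1)$. Lemma A.1 now gives

$$\eta\,d(\tau)\to\tfrac12(\rho_0+3\rho_0)=2\rho_0.$$

*Step 4: the stopping level.* Set $\eta_n=2\rho_0/n$ and $\tau_n=(p\eta_n^3)^{1/2}$. The assumptions on $p$ give $p\eta_n\to\infty$ and $\eta_n\log p\to0$.

For fixed $\lambda>0$, Step 3 shows that $d(\lambda\tau_n)/n\to\lambda^{-2/3}$. By Lemma A.1, $k(\lambda\tau_n)/n$ has the same limit in probability. Since $\mathbb 1\{k(\tau)>n\}$ is nonincreasing, $T_n/\tau_n\to1$ in probability. In particular, $\mathbb P(\widehat\beta=\dagger)\to0$.

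*Step 5: conclusion.* Part (a) follows from (B.4) with $\tau'=T_n$, because $4^{1/3}n\eta_n=\kappa J$ and $\beta^*_{\lceil tp\rceil}-f(t)=O(1/p)=o(1/n)$.

For (b), $\|\xi(\tau)\|$ is 1-Lipschitz in $g$, so it has variance at most one. Step 3 then gives, for fixed $\lambda>0$,

$$\frac{n^2}p\,\|\widetilde\beta(\lambda\tau_n)-\beta^*\|^2\to4\lambda^{4/3}\rho_0^3=\lambda^{4/3}(\kappa J/2)^3$$

in probability. The left side is nondecreasing in $\lambda$ by (A.3), and $T_n/\tau_n\to1$. This proves (b).

For (c), take $m=\lceil p\eta_n(\log n)^{1/3}\rceil$. Apply (B.2), and its lower counterpart, at the $O(n)$ multiples of $m$ in $[\delta p/2,(1-\delta/2)p]$. With probability tending to one, $T_n\le2\tau_n$ and all these errors are

$$\lesssim m/p+\tau_n\sqrt{\log n/m}\lesssim(\log n)^{1/3}/n.$$

Monotonicity of the fit extends the bound to the indices in between.

Finally, Appendix B.2 provides $r\asymp\sqrt p/n$ with $w_r\ge5r\sqrt n$. For this $r$,

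$$w_r-2r\sqrt{n+1}\ge2r\sqrt n\asymp\sqrt{p/n}.$$

Theorem 2.8 therefore transfers all the conclusions to the noisy model. ∎
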